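# Flow-Explorer: The Optimal Rate for Minimax Active Model Estimation in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns the transition kernel of a Markov decision process (MDP) from one trajectory must divide its visits among state–action pairs of unequal and unknown statistical complexity. Gu, Mitra and Javidi score the resulting allocation by a worst-case complexity-to-visitation ratio $V$, with optimal value $V^\star$. After $t$ steps, their $\kappa$-Explorer guarantees $\frac{1+\varepsilon}{1-\varepsilon}V^\star+\widetilde{\mathcal O}(t^{-1/3})$.

We propose Flow-Explorer, which guarantees $V^\star+\mathcal O(t^{-1/2})$ in every communicating MDP, with no occupancy floor and no mixing condition. We also prove a matching lower bound. For $S$ states, $A$ actions and diameter $D$, and in the regime of many states and polynomially large budgets, the optimal gap is $\Theta\big(DS^2A/\sqrt{t\log S}\big)$ up to universal constants.

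## I. Introduction

A learned model of an MDP is only as reliable as its least accurate transition distribution. Some of these distributions need many more samples than others, and the learner does not know in advance which ones. Minimax active model estimation asks for an exploration strategy that discovers the right allocation while carrying it out.

When each distribution can be sampled at will, Shekhar, Javidi and Ghavamzadeh [3] track the optimal allocation using upper confidence bounds on plug-in complexity estimates. Gu, Mitra and Javidi [1] study the problem in MDPs. Their $\kappa$-Explorer applies Frank–Wolfe steps to a smooth surrogate and comes within a factor $\frac{1+\varepsilon}{1-\varepsilon}$ of the optimum at rate $\widetilde{\mathcal O}(t^{-1/3})$. It needs a lower bound $\eta$ on the optimal occupancies. The constants in its analysis involve $\eta^{-\kappa/2}$, where $\kappa$ grows like $1/\varepsilon$, as well as a spectral gap. The Bayesian variant [2], for squared error, retains both an approximation factor and this rate. The earlier log-sum-exp method of [4] has the same rate, incurs an additive bias, and assumes ergodicity.

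Two obstacles stand in the way of the optimal rate. The first is navigation. Cheung [5] obtains the rate $t^{-1/2}$ in communicating MDPs for smooth Lipschitz objectives, but $V$ is neither smooth nor Lipschitz. GOSPRL [6] collects prescribed samples at a cost of $\widetilde{\mathcal O}(D)$ steps each, which can far exceed the optimum. In episodic MDPs, [7] characterizes the cost of collection by a minimum flow. Here that cost must be met with leading constant one and without resets. The second obstacle is that the objective is itself unknown. The complexities are sums of square roots of probabilities, so they are sensitive to transitions that are almost never observed.

In this paper we remove the approximation factor and determine the optimal gap, including its dependence on $D$, $S$ and $A$. The second obstacle turns out to set the rate. Its factor $1/\sqrt{\log S}$ comes from the phenomenon found by Jiao et al. [8] and Wu and Yang [9] for functionals of discrete distributions. Our complexity estimator integrates a version of the smoothed Good–Toulmin estimator of Orlitsky, Suresh and Wu [10], and our lower bound adapts moment matching [8], [9], [16] to adaptive sampling. For navigation we use optimism with doubling episodes [11] and, as in [5], combine it with online convex optimization [12].

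## II. Problem Formulation

We use the setting of [1], with $S\ge2$ states, $A$ actions and an arbitrary initial state. For a pair $z=(s,a)$, let $P_z$ be the unknown distribution of the next state. Let $T_z(t)$ be the number of visits to $z$ in $t$ steps. The *intrinsic complexity* and the *visitation frequency* of $z$ are
$$
c_z=c(P_z),\quad\text{where } c(p)=\sum_{s'}\sqrt{p(s')(1-p(s'))}\le\sqrt S,\qquad\text{and}\qquad \widehat d_z(t)=T_z(t)/t .
$$

Write $\mathbf e_s$ for a unit vector. In expressions indexed by $z$, the letter $s$ denotes the state of $z$. For a kernel $p$, a *$p$-flow* is a vector $x\ge0$ with $\sum_zx_z(p_z-\mathbf e_s)=0$, and its mass is $|x|=\sum_zx_z$. The stationary occupancy measures $\mathcal D^{(P)}$ are the $P$-flows of mass one. The criterion and its benchmark are
$$
V(\mathbf d)=\max_z\frac{c_z}{\sqrt{d_z}},\qquad V^\star=\min_{\mathbf d\in\mathcal D^{(P)}}V(\mathbf d).
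$$
They are motivated by the bound $c_z/\sqrt n$ on the expected $\ell_1$ error from $n$ samples. We allow $c_z=0$, with the convention $0/0=0$.

For a *demand* $b\ge0$, define
$$
\Phi(b)=\min\{|x|:\ x\text{ is a }P\text{-flow},\ x\ge b\},\qquad \Gamma=\Phi(\mathbf 1).
$$

Inequalities, squares and roots of vectors are taken coordinatewise. The letter $C$ denotes a universal constant. For budget $t$, confidence level $\delta$ and diameter $D$ (defined below), $\mathfrak p$ denotes a quantity at most $(DSA\log(t/\delta))^C$. Both $C$ and $\mathfrak p$ may change from line to line.

## III. Flow-Explorer: Algorithm and Main Result

### A. Flow-Explorer

The only inputs are $t$ and $\delta$. The algorithm has three components:

- A warm-up (Appendix A) builds a rough kernel $P^0$. We write $\Phi_0$ for $\Phi$ computed under $P^0$.
- The routine $\mathrm{Collect}(b,\delta')$ (Appendix C) visits every pair $z$ at least $b_z$ more times.
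- An estimator $\widehat c$ (Appendix B) has confidence radius $\beta(\delta')/\sqrt n$ from $n$ samples, where, for a universal constant $C_0\ge1$,
$$
\beta(\delta')=C_0\Big(S/\sqrt{\log S}+S^{3/4}\sqrt{\log(2S/\delta')}\Big).
$$

**Algorithm 1 (Flow-Explorer).**

1. Run the warm-up and set $c^+=\sqrt S\,\mathbf 1$.
2. *Learning rounds.* For $r=0,\dots,R=\lfloor\log_2(t/16)\rfloor$:
   - Put $\delta_r=2^r\delta/t$ and $\beta_r=\beta(\delta_r/(SA))$.
   - Choose $\alpha_r>0$ so that $b_r=\alpha_r(c^+)^2+\beta_r\sqrt{\alpha_r}\,\mathbf 1$ satisfies $\Phi_0(b_r)=2^r$.
   - Run $\mathrm{Collect}(b_r,\delta_r)$.
   - Compute $\widehat c_z$ from the first $n_z=\lceil b_{r,z}\rceil$ transitions out of $z$ in this round. Set $c^+_z=\widehat c_z+\beta_r/\sqrt{n_z}$.
3. *Closing rounds.* For $j=1,2,\dots$, let $t_j$ be the number of steps left. Choose $\alpha$ so that $b=\alpha(c^+)^2$ satisfies $\Phi_0(b)=t_j/4$, and run $\mathrm{Collect}(b,2^{-j-2}\delta)$.
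4. Stop at time $t$ and return the empirical kernel.

### B. Main Theorem

**Assumption 1.** The MDP is communicating. Equivalently, its diameter $D$ is finite, where $D$ is the maximum over $s,s'$ of the least expected travel time from $s$ to $s'$.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\delta\in(0,1/2]$, $\Lambda=\log(DSA/\delta)$ and $t\ge(DSA\log(t/\delta))^C$. With probability at least $1-\delta$, Flow-Explorer satisfies*
$$
V(\widehat{\mathbf d}(t))\le V^\star+\frac C{\sqrt t}\left[\Gamma\Big(\frac S{\sqrt{\log S}}+S^{3/4}\sqrt\Lambda\Big)+V^\star\Lambda\sqrt{DS^{3/2}A}\right].\tag{1}
$$
*In particular,*
$$
V(\widehat{\mathbf d}(t))\le V^\star+C\,\frac{DS^2A}{\sqrt t}\left(\frac1{\sqrt{\log S}}+\frac\Lambda{S^{1/4}}\right).\tag{2}
$$

**Theorem 2.** *Let $S\ge C$, $A\ge3$, $D\ge100(1+\log_AS)$ and $t\ge DS^5A$. For every algorithm there is an MDP with diameter at most $D$ and all $c_z>0$ on which, with probability at least $1/10$,*
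$$
V(\widehat{\mathbf d}(t))\ge V^\star+\frac1C\,\frac{DS^2A}{\sqrt{t\log S}}.
$$

The two theorems together give the optimal rate.

**Corollary 1.** *Assume the size conditions of both theorems, $\delta\le1/20$, and $\log(DA/\delta)\le S^{1/5}$. The smallest gap $V(\widehat{\mathbf d}(t))-V^\star$ that can be guaranteed with probability $1-\delta$ on all MDPs of diameter at most $D$ is $\Theta\big(DS^2A/\sqrt{t\log S}\big)$.*

## IV. Theoretical Analysis

We begin by expressing the minimax criterion through flows. We then bound the errors of the estimator and of Collect.

### A. Flow Objective and the Minimax Criterion

For $h\in\mathbb R^S$, let $\lambda_z(h)=1+P_zh-h(s)$, where $P_zh=\sum_{s'}P_z(s')h(s')$. Put $H=\{h\in[0,D]^S:\lambda(h)\ge0\}$.

**Lemma 1.** *We have $\Phi(b)=\max_{h\in H}\langle b,\lambda(h)\rangle$. Hence $\Phi$ is monotone, positively homogeneous and subadditive. Moreover, $\Gamma\le2DSA$ and $(V^\star)^2=\Phi(c^2)\le S\Gamma$.*

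**Lemma 2.** *With probability at least $1-\delta/4$, the warm-up takes at most $\mathfrak p$ steps and returns $P^0,\epsilon,\bar D$ such that*
$$
D\le\bar D\le4D,\qquad\max_z\|P^0_z-P_z\|_1\le\epsilon\le\frac1{2\bar D},\qquad\frac\Phi2\le\Phi_0\le2\Phi .
$$
*On this event, each shortest-path policy of $P^0$ reaches its target under $P$ in expected time at most $\bar D$.*

Appendix A proves both lemmas.

### B. Convergence Analysis

**Proposition 1.** *Given $n\ge1$ independent draws from any distribution $p$ on $S$ points, the estimator satisfies $|\widehat c-c(p)|\le\beta(\delta')/\sqrt n$ with probability at least $1-\delta'$.*

**Proposition 2.** *Suppose the conclusions of Lemma 2 hold, $\Phi(b)\le t$, and $\log(1/\delta')=\mathcal O(\log(t/\delta))$. From any state, with probability at least $1-\delta'$, $\mathrm{Collect}(b,\delta')$ meets the demand $b$ in a number of steps that differs from $\Phi(b)$ by at most*
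$$
C\log(DSA/\delta')\sqrt{DS^{3/2}A\,\Phi(b)}+\mathfrak p .
$$

The proofs are in Appendices B and C.

**Remark 1.** It matters that the exponent of $S$ in Proposition 2 is below $2$. With $S^2$ in its place, navigation would contribute $DS^2A/\sqrt t$ to (2) and hide the optimal rate. Collect obtains the smaller exponent by using gradient ascent to choose a direction in which to test its optimistic models accurately.

*Proof sketch of Theorem 1.* A round with parameter $\alpha$ adds at least $\alpha c_z^2$ visits to every $z$, so $V(\widehat{\mathbf d}(t))^2\le t/\sum\alpha$. By Proposition 1, round $r$ has flow cost at most $\alpha_r(V^\star+C\Gamma\beta_r2^{-r/2})^2$. By Proposition 2, the flow costs add up to $t-\mathcal O(\sqrt t)$. Jensen's inequality then bounds $\sum\alpha$ from below. Appendix D gives the details, and Appendix E proves Theorem 2. ∎

## V. Discussion and Conclusion

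### A. The Source of the Gap

The first term in (1) is the price of not knowing the complexities, and the second is the price of navigation. The hard instances of Theorem 2 differ only in probabilities of order $1/t$, for fixed $D,S,A$. The square roots in $c_z$ magnify these differences to order $t^{-1/2}$. Thus even very accurate prior knowledge of the kernel does not remove the gap.

### B. Scope

Like the main theorem of [1], our results concern the criterion $V$, which is a surrogate for the $\ell_1$ error. Flow-Explorer uses the budget $t$, whereas the guarantee of [1] applies at the end of each sufficiently late episode. We have not optimized the polynomial threshold on $t$. If the condition $\log(DA/\delta)\le S^{1/5}$ is dropped, our two bounds still agree up to a factor $\mathcal O(\Lambda)$, which does not depend on $t$.

### C. Conclusion

The minimax allocation can be approached at rate $t^{-1/2}$ in every communicating MDP, with no approximation factor. For large state spaces the optimal gap is $DS^2A/\sqrt{t\log S}$ up to constants. A natural next question is whether one budget-free algorithm achieves this at all times.

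## Appendix A. Proofs of Lemmas 1 and 2

We use two concentration inequalities throughout the appendices. First, Chernoff's bound and the fact that relative entropy dominates squared Hellinger distance give, for binomial or Poisson $X$,
$$
\Pr\big(|\sqrt X-\sqrt{\mathbb EX}|\ge u\big)\le2e^{-u^2}.\tag{3}
$$
Second, suppose martingale differences in a Euclidean space have norms at most $B$, and their conditional second moments sum to at most $v$. By [14], with probability at least $1-2e^{-u}$, all partial sums have norm at most
$$
C(\sqrt{vu}+Bu).\tag{4}
$$

*Proof of Lemma 1.* The uniform policy has a strictly positive stationary occupancy, so the linear program defining $\Phi$ is feasible. With multipliers $h$ for the flow equations, its Lagrangian is $\langle x,\lambda(h)\rangle$. The infimum over $x\ge b$ is $\langle b,\lambda(h)\rangle$ if $\lambda(h)\ge0$, and $-\infty$ otherwise.

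If $\lambda(h)\ge0$, then $k+h(s_k)$ is a submartingale under every policy. Optional stopping gives
$$
h(s)-h(s')\le\text{the least expected travel time from }s\text{ to }s'.\tag{5}
$$
So $h$ can be shifted into $[0,D]^S$, and strong duality gives the formula.

On $H$ we have $\lambda_z(h)\le1+D\le2D$, so $\Gamma\le2DSA$. Finally, $V(\mathbf d)^2\le v$ holds exactly when $v\mathbf d\ge c^2$. Hence $(V^\star)^2=\Phi(c^2)\le S\Gamma$. ∎

*The warm-up.* We estimate the diameter by doubling, in the spirit of [6]. For $n=2,4,8,\dots$, run GOSPRL with confidence parameter $\delta/(8n)$ to obtain $n$ fresh samples of each pair. By [6, Theorem 1], with the stated confidence this takes $\widetilde{\mathcal O}(nDSA+D^{3/2}S^2A)$ steps, without knowledge of $D$.

Let $P^0$ be the empirical kernel of the first $n$ fresh samples of each pair. Let $D_0$ be its diameter, and let $\epsilon=2\sqrt{S\log(16nS^2A/\delta)/n}$. Stop when $4\epsilon D_0\le1$, and put $\bar D=2D_0$.

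*Proof of Lemma 2.* Use (3), the inequality $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2$, and a union bound. With probability at least $1-\delta/4$, all runs succeed and all rows are $\epsilon$-accurate.

Suppose two kernels are $\epsilon$-close and the first has diameter $D'\le1/\epsilon$. Under a shortest-path policy of the first kernel, its hitting-time function has drift $-1$. Under the second kernel, the same function has drift at most $-1+\epsilon D'/2\le-1/2$. The policy therefore arrives in expected time at most $2D'$.

It follows that the warm-up has stopped once $\epsilon D\le1/8$, which takes at most $\mathfrak p$ steps. At stopping, the same observation gives the travel-time claim and $D\le2D_0$. Applying it in the other direction gives $D_0\le2D$.

Finally, let $h\in[0,\bar D]^S$ be dual feasible for one of the two kernels, with multipliers $\lambda(h)$. The multipliers $\lambda'$ of the other kernel satisfy $|\lambda'(h)-\lambda(h)|\le1/2$. Hence $\lambda'(h/2)=\frac12+\frac12\lambda'(h)\ge\frac12\lambda(h)$, and Lemma 1 gives $\Phi/2\le\Phi_0\le2\Phi$. ∎

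## Appendix B. Proof of Proposition 1

*Estimating a square root.* Let $K=\lceil\frac14\log_3S\rceil$. For integers $k\ge0$ and $0<u\le1$, put $\psi_u(k)=(1-u)^k$. For $u>1$, put $\omega=\frac{u-1}{u+1}$ and
$$
\psi_u(k)=(1-\omega)\sum_{j=0}^{K-1}\omega^j\binom jk(-2)^k .
$$
This is a form of binomial smoothing [10], and $|\psi_u|\le3^K$.

Let $X$ be Poisson with mean $\mu$. For $u\le1$ we have $\mathbb E\psi_u(X)=e^{-u\mu}$. For $u>1$, note that $\mathbb E\big[\binom jX(-2)^X\big]=e^{-\mu}L_j(2\mu)$, where $L_j$ is the Laguerre polynomial. The classical bound and generating function for these polynomials [15] are
$$
|e^{-\mu}L_j(2\mu)|\le1,\qquad(1-\omega)\sum_{j\ge0}\omega^je^{-\mu}L_j(2\mu)=e^{-u\mu}.
$$
Hence $|\mathbb E\psi_u(X)-e^{-u\mu}|\le\omega^K\le e^{-K/u}$.

Define
$$
g(k)=\frac1{2\sqrt\pi}\int_0^\infty(1-\psi_u(k))u^{-3/2}du .
$$
The same integral with $e^{-u\mu}$ in place of $\psi_u(k)$ equals $\sqrt\mu$. So, for every $\mu\ge0$,
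$$
|\mathbb Eg(X)-\sqrt\mu|\le\frac1{2\sqrt\pi}\int_0^\infty e^{-K/u}u^{-3/2}du=\frac1{2\sqrt K}.\tag{6}
$$
For $u\le1$ we have $0\le e^{-uk}-(1-u)^k\le ke^{-u(k-1)}u^2/2\le u/2$. With $|\psi_u|\le3^K$, this gives $|g(k)-\sqrt k|\le C3^K\le CS^{1/4}$. By (3), $g(X)-\mathbb Eg(X)$ is sub-Gaussian with parameter $CS^{1/4}$.

*The remaining part of $c$.* Write $c(p)=\sum_i\sqrt{p_i}-F(\sqrt p)$, where $F(u)=\sum_iu_i\big(1-\sqrt{1-u_i^2}\big)$. For nonnegative unit vectors $u,v$,
$$
F(u)-F(v)=\sum_i(u_i-v_i)\Big(1-\sqrt{1-u_i^2}\Big)+\sum_iv_i\Big(\sqrt{1-v_i^2}-\sqrt{1-u_i^2}\Big).
$$
The first sum has absolute value at most $\|u-v\|_2$, because $1-\sqrt{1-u_i^2}\le u_i^2$. In the second sum, the indices with $u_i^2,v_i^2\le1/2$ contribute at most $\sum_iv_i|u_i-v_i|\le\|u-v\|_2$. At most two indices remain. Each contributes at most $\|u-v\|_2$, since $\sqrt{1-u_i^2}$ is the norm of $u$ with coordinate $i$ deleted. Thus $F$ is $4$-Lipschitz.

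*The estimator.* Draw an independent Poisson variable $n'$ with mean $n/2$. Let $X_i$ count symbol $i$ among the first $\min(n,n')$ samples, and let $\widehat p$ be the empirical distribution of all $n$ samples. Define $\widehat c$ as
$$
\sqrt{2/n}\,\sum_ig(X_i)-F(\sqrt{\widehat p}),\quad\text{clipped to }[0,\sqrt S].
$$

If $n<6\log(8/\delta')$, clipping alone gives the claim for large $C_0$. Otherwise $\Pr(n'>n)\le e^{-n/6}\le\delta'/8$. Outside this event, the $X_i$ coincide with independent Poisson variables of means $np_i/2$.

By (6) and sub-Gaussian concentration, the first term then estimates $\sum_i\sqrt{p_i}$ to within
$$
\frac C{\sqrt n}\Big(\frac S{\sqrt K}+S^{3/4}\sqrt{\log(2S/\delta')}\Big),
$$
except with probability $\delta'/4$. By (3), the second term has error at most $C\sqrt{S\log(2S/\delta')/n}$, except with probability $\delta'/4$. ∎

## Appendix C. Proof of Proposition 2

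### A. Preliminaries: A Norm Adapted to the Dynamics

Call a kernel $p$ *plausible* if $\|p_z-P^0_z\|_1\le\epsilon$ for all $z$. The true kernel is plausible. The convex set
$$
H_0=\{h\in[0,\bar D]^S:\ P^0_zh-h(s)\ge-2\text{ for all }z\}
$$
is known to the learner and contains $H$.

For a plausible $p$ and a $p$-flow $x$, let
$$
\mathcal L(x,p)=\sum_{z,s'}x_zp_z(s')(\mathbf e_{s'}-\mathbf e_s)(\mathbf e_{s'}-\mathbf e_s)^\top .
$$
For $h\in H_0$, the flow equations applied to $h^2$ give
$$
h^\top\mathcal L(x,p)h=-2\sum_zx_zh(s)\big(p_zh-h(s)\big)\le6\bar D|x| .
$$

The matrices $\mathcal L(x,p)+I/(\bar DS)$ with $|x|=1$ form a compact convex set, since the constraints are polyhedral in the products $x_zp_z(s')$. As in optimal design [13], let $G$ maximize $\log\det$ over this set. First-order optimality gives $\operatorname{tr}(G^{-1}\mathcal L(x,p))\le S|x|$.

Write $\|h\|_G^2=h^\top Gh$ and $\|u\|_*^2=u^\top G^{-1}u$. Then $\|h\|_G^2\le7\bar D$ on $H_0$. Any two probability vectors are within $\sqrt{2\bar DS}$ of each other in $\|\cdot\|_*$. For $h\in H_0$, define
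$$
\sigma_z^2=S+\sum_{s'}P^0_z(s')\|\mathbf e_{s'}-\mathbf e_s\|_*^2,\qquad w_z(h)=\bar D+\sum_{s'}P_z^0(s')(h(s')-h(s))^2 .
$$
Thus $S\le\sigma_z^2\le3\bar DS$ and $\bar D\le w_z(h)\le2\bar D^2$.

Replacing $P^0$ by a plausible kernel changes these two sums by at most $S$ and $\bar D/2$, respectively. So $\sigma_z^2$ and $w_z(h)$ bound the true variances of $\mathbf e_{s'}$ (in $\|\cdot\|_*$) and of $h(s')$. It also follows that every flow $x$ of a plausible kernel satisfies
$$
\sum_zx_z\sigma_z^2\le3S|x|,\qquad\sum_zx_zw_z(h)\le8\bar D|x|.\tag{7}
$$

### B. The Routine Collect

Start with $q=b$, and run *stages* $k=1,2,\dots$ until $q=0$. In stage $k$, put
$$
\phi=2^{2-k}\Phi_0(b),\qquad\ell=k+\log(\bar DSA/\delta'),\qquad L=\ell+\log(2+\phi),
$$
$$
J=\lceil\sqrt S\rceil,\qquad W=\ell\sqrt{\bar DS^{3/2}A\phi},\qquad\rho(m)=C_1\Big(\sqrt{\frac{\ell_m}m}+\frac{\sqrt{\bar D}\,\ell_m}m\Big),
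$$
where $\ell_m=\ell+|\log(\phi/m)|$ and $C_1$ is a large universal constant.

A stage consists of *blocks* $i=1,\dots,J$. Block $i$ uses a vector $h_i\in H_0$, starting from $h_1=0$. A block consists of *episodes*, whose steps are either *planned* or part of a *relocation*.

At the start of an episode, let $m_z-1$ and $n_z-1$ count the planned steps at $z$ so far in the block and in the stage. Let $\widehat P^{\rm bl}_z$ and $\widehat P^{\rm st}_z$ be the corresponding empirical rows, taken to be $P_z^0$ if there are no data. The confidence set $\mathcal B$ consists of the plausible kernels $p$ such that, for all $z$,
$$
\Big\|\sqrt{p_z}-\sqrt{\widehat P^{\rm bl}_z}\Big\|_2^2\le\frac{C_1SL}{m_z},\qquad
|(p_z-\widehat P_z^{\rm bl})h_i|\le\sqrt{w_z(h_i)}\,\rho(m_z),\qquad
\|p_z-\widehat P_z^{\rm st}\|_*\le\sigma_z\rho(n_z).
$$

An episode has two parts.

1. *Plan.* Minimize $|x|$ over $\widetilde P\in\mathcal B$ and $\widetilde P$-flows $x\ge q$. If this is infeasible or $|x|>\phi$, declare failure and act arbitrarily from then on. Set $y=ux$, with $u$ as large as possible subject to two conditions: $y\le m$, and the values of $u$ in this block sum to at most $1/J$.
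2. *Execute.* Let $\nu_z$ count the planned steps in this episode. Repeat the following while some pair has $\nu_z<y_z/2$. If the current state has pairs with $\nu_z<y_z$, take the one with least $\nu_z/y_z$ as a planned step. Otherwise, use a shortest-path policy of $P^0$ to relocate to a state that has a pair with $\nu_z<y_z/2$.

A block ends when its values of $u$ sum to $1/J$. Let $\bar P_z$ be the empirical row of the first $\lceil y_z/2\rceil$ planned transitions from $z$ in an episode. At the end of block $i$, set
$$
\widehat g_i=\sum_{\text{episodes of block }i}\ \sum_{z:y_z>0}y_z(\bar P_z-\mathbf e_s),\qquad
h_{i+1}=\operatorname{Proj}_{H_0}\Big(h_i+\frac{\bar D}WG^{-1}\widehat g_i\Big),
$$
where the projection is in $\|\cdot\|_G$. At the end of the stage, let $N$ count its planned steps at each pair, and replace $q$ by $q'=(q-N)^+$.

*Deterministic properties.* Each episode ends with $y/2\le\nu\le y+\mathbf 1$. Every episode except the last of its block has $y_z=m_z\le\phi$ for some $z$, and so multiplies that counter by at least $3/2$. Hence a stage has at most $K=CS^{3/2}AL$ episodes.

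Let $X$ be the sum of the plans $y$ in the stage. Then
$$
X\ge q,\qquad X/2\le N\le X+K\mathbf 1.\tag{8}
$$
So $q'\le q/2$, which gives $\Phi(q)\le\phi$ in every stage. Since $N$ is integral and $b\le t\mathbf 1$, there are at most $2+\log_2t$ stages. In particular $K,L\le\mathfrak p$.

### C. Preliminaries: The Confidence Event

Whether a step is planned is decided before its outcome is seen. Hence, conditionally on the start of a stage, block or episode, the successive planned transitions from $z$ are independent draws from $P_z$. Also, $h_i$ is fixed at the start of block $i$.

Define
$$
g_i=\sum_{\text{episodes of block }i}\ \sum_zy_z(P_z-\mathbf e_s),\qquad M=\sum_{\text{planned steps }(z,s')}(\mathbf e_{s'}-P_z).
$$
With probability at least $1-e^{-\ell}$, the following hold throughout the stage.

**(a)** $P\in\mathcal B$ in every episode. Also, the empirical rows $\widehat P^{\rm ep}$ of the current episode satisfy $\nu_z\big\|\sqrt{\widehat P_z^{\rm ep}}-\sqrt{P_z}\big\|_2^2\le CSL$.

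The Hellinger bounds follow from (3) and a union bound over at most $e^{CL}$ choices of coordinate, pair, block or episode, and sample size. For the other two constraints, apply (4) to each dyadic range of sample sizes $m$, with $u=C\ell_m$. The failure probabilities are summable over these ranges. When there are no data, the constraints hold trivially.

**(b)** The $j$th relocation lasts at most $C\bar D(\ell+\log j)$ steps. This follows from Lemma 2 and repeated use of Markov's inequality.

**(c)** If $\phi$ exceeds a threshold of size $\mathfrak p$, then $\|\widehat g_i-g_i\|_*\le C\sqrt{S\phi\ell/J}$ for all $i$, and $\|M\|_*\le C\sqrt{S\phi\ell}$.

To see this, note that $\widehat g_i-g_i$ is a sum of increments $\mathbf e_{s'}-P_z$ with predictable weights $y_z/\lceil y_z/2\rceil\le2$. By (7), its conditional second moments sum to at most $6S\phi/J$. By (7) and (8), those of $M$ sum to at most $3S\phi+\mathfrak p$. Now apply (4).

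The probabilities $e^{-\ell}$ sum to at most $\delta'$ over the stages, so we assume (a)–(c) from now on. By (a), every plan has $|x|\le\Phi(q)$. Hence no failure is declared, and $|X|\le\Phi(q)$.

### D. Preliminaries: Bound on Relocations

**Lemma 3.** *Each episode contains at most $CS^4AL$ relocations.*

*Proof.* Since $\nu_z\le y_z+1\le2m_z$, property (a) gives, at all times,
$$
\sum_z\nu_z\Big\|\sqrt{\widehat P^{\rm ep}_z}-\sqrt{\widetilde P_z}\Big\|_2^2\le\omega:=CS^2AL.\tag{9}
$$
Let $f(s)$ be the minimum of $1$ and the ratios $\nu_z/y_z$ over the pairs at $s$ with $y_z>0$. The function $f$ never decreases in time, and the action rule ensures
$$
f(s)y_z\le\nu_z\le f(s)y_z+1 .
$$
Relocations start at states with $f=1$ and end at states with $f<1/2$.

Fix a state $s^\circ$, and consider the moment when the last relocation to it ends. At most $S-2$ values of $f$ lie in $(1/2,1)$. So some interval $(\theta,\theta+\gamma)\subset(1/2,1)$ with $\gamma=1/(2S)$ contains none of them. Let $U=\{s:f(s)\ge\theta+\gamma\}$. Every relocation so far in the episode started in $U$, while $s^\circ\notin U$.

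Since $y$ is a $\widetilde P$-flow, it sends the same mass $F$ out of $U$ as into $U$. Let $n_{\rm out}$ and $n_{\rm in}$ count the planned transitions that have left and entered $U$. Put $\chi=\sqrt\omega+\sqrt{SA}$. The Euclidean triangle inequality and (9) give
$$
\sqrt{n_{\rm out}}\ge\sqrt{(\theta+\gamma)F}-\chi,\qquad\sqrt{n_{\rm in}}\le\sqrt{\theta F}+\chi .
$$
Therefore
$$
n_{\rm in}-n_{\rm out}\le-\gamma F+4\chi\sqrt F+\chi^2\le9S\chi^2 .
$$

View each relocation as a single jump. The resulting path leaves $U$ at most once more often than it enters, and no relocation enters $U$ from outside. So the number of relocations to $s^\circ$ is at most $1+n_{\rm in}-n_{\rm out}\le1+9S\chi^2$. Summing over $s^\circ$ proves the lemma. ∎

By (b), the relocations of a stage therefore take at most $\mathfrak p$ steps in total.

### E. Core of Proof

We show that every stage satisfies
$$
\big|\,|N|-(\Phi(q)-\Phi(q'))\,\big|\le CW+\mathfrak p.\tag{10}
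$$
This is immediate if $\phi\le\mathfrak p$. We may thus assume that (c) applies, that all counters are at most $2\phi$, and that $m_*:=\phi/(\bar DS^2A)$ is at least $\bar DL^4$.

*Summing the radii.* Fix $z$, and let $m$ denote either $m_z$ within a block or $n_z$ within the stage. In each episode $y_z\le m$, and $m$ grows by at least $y_z/2$. So the episodes with $m\in[2^j,2^{j+1})$ have total $y_z$ at most $2^{j+2}$. There are at most $C\ell$ such ranges above $m_*$, and on them $\rho(m)^2\le C\ell/m$. Summing over ranges gives
$$
\sum_{\text{episodes}:\,m\le m_*}y_z\rho(m)\le C\sqrt{m_*\ell}+C\sqrt{\bar D}L^2\le C\sqrt{m_*\ell},\qquad
\sum_{\text{episodes}:\,m>m_*}y_z\rho(m)^2\le C\ell^2.\tag{11}
$$

*Model errors.* Each $y$ is a $\widetilde P$-flow, so $g_i=\sum_{\text{episodes}}\sum_zy_z(P_z-\widetilde P_z)$. Since $P$ and $\widetilde P$ both lie in $\mathcal B$,
$$
\|P_z-\widetilde P_z\|_*\le2\sigma_z\rho(n_z),\qquad|(P_z-\widetilde P_z)h_i|\le2\sqrt{w_z(h_i)}\,\rho(m_z).
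$$
Split the terms according to whether the counter exceeds $m_*$. For small counters, use the first bound in (11). For large counters, use Cauchy–Schwarz within each block, together with (7) and the second bound in (11). The plans of a block have total mass at most $\phi/J$, so
$$
\sum_i\|g_i\|_*^2\le C(SA)^2\,\bar DS\,m_*\ell+C\,\frac{S\phi}J\,SA\ell^2\le\frac{CW^2}{\bar D},
$$
$$
\sum_i|\langle g_i,h_i\rangle|\le CJ\Big(SA\bar D\sqrt{m_*\ell}+\sqrt{\frac{\bar D\phi}J\,SA\ell^2}\Big)\le CW .
$$

*Passing from $h_i$ to every $h$.* By (c), we also have $\sum_i\|\widehat g_i\|_*^2\le CW^2/\bar D$ and $\sqrt{\bar D}\sum_i\|\widehat g_i-g_i\|_*\le CW$. For any $h\in H_0$, the regret bound of projected gradient ascent [12] reads
$$
\sum_i\langle\widehat g_i,h-h_i\rangle\le\frac W{2\bar D}\|h\|_G^2+\frac{\bar D}{2W}\sum_i\|\widehat g_i\|_*^2\le CW .
$$
Now write
$$
\langle g_i,h\rangle=\langle g_i,h_i\rangle+\langle\widehat g_i,h-h_i\rangle+\langle g_i-\widehat g_i,h-h_i\rangle .
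$$
Summing over $i$ gives, for all $h\in H$,
$$
\langle X,\lambda(h)\rangle=|X|+\sum_i\langle g_i,h\rangle\le\Phi(q)+CW.\tag{12}
$$

*Realized counts.* For $h\in H$,
$$
\langle N,\lambda(h)\rangle=|N|+\sum_{\text{planned steps}}(h(s')-h(s))-\langle M,h\rangle .
$$
The middle sum telescopes between relocations. By Lemma 3 and (c),
$$
\big|\langle N,\lambda(h)\rangle-|N|\big|\le CW+\mathfrak p.\tag{13}
$$

By (8), $q'\le X-N+K\mathbf 1$. Lemma 1, (12) and (13) then give
$$
\Phi(q')\le\Phi(q)-|N|+CW+\mathfrak p .
$$
In the other direction, subadditivity and (13) give
$$
\Phi(q)\le\Phi(q')+\Phi(N)\le\Phi(q')+|N|+CW+\mathfrak p .
$$
This proves (10).

Finally, sum (10) over the stages and add the relocation time. The differences $\Phi(q)-\Phi(q')$ telescope to $\Phi(b)$. Since $\phi\le2^{3-k}\Phi(b)$, the values of $W$ sum to at most $C\log(DSA/\delta')\sqrt{DS^{3/2}A\Phi(b)}$. ∎

## Appendix D. Proof of Theorem 1

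We work on the event that the conclusions of Lemma 2 hold, as do those of Propositions 1 and 2 in every round used below. Since $\sum_r\delta_r\le\delta/8$, this event fails with probability at most $\delta/4+\delta/8+\delta/8+\delta/4<\delta$.

*Time accounting.* Let $E=C_2\Lambda\sqrt{DS^{3/2}At}$ for a large universal constant $C_2$. By the hypothesis on $t$, we may assume $\mathfrak p\le E/2$ and $t\ge34E$.

The main error terms of Proposition 2 are controlled by the bound
$$
C\sqrt{DS^{3/2}A}\Big[\sum_{r\le R}(\Lambda+R-r)2^{r/2}+\sum_{j\ge1}(\Lambda+j)\sqrt{(15/16)^{j-1}t}\Big]\le E/2.\tag{14}
$$
The learning rounds have $\sum_r\Phi(b_r)\le t/4$, so they finish before time $t$.

Closing round $j$ has $\Phi(b)\in[t_j/8,t_j/2]$. Suppose $16E\le t_j\le(15/16)^{j-1}t$. Then its error is at most $E$, so it lasts between $t_j/16$ and $9t_j/16$ steps. It therefore finishes, and $t_{j+1}\le(15/16)^jt$. By induction, $t_j<16E$ after $\mathcal O(\log t)$ closing rounds. We ignore all later rounds.

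Let $\tau$ be the sum of $\Phi(b)$ over the retained rounds. By (14), the warm-up time and all the errors total at most $E$. Hence $|t-\tau|\le17E$.

*Cost of a round.* Put $a_r=\Gamma\beta_r2^{-r/2}$ and $v_r=\sqrt{2^r/\alpha_r}$. Then $a_{r-1}\le2a_r$ and $\Gamma\beta_r/\sqrt{\alpha_r}=a_rv_r$.

We always have $c^+\ge c$. So in round $r$, both $n_z\ge\alpha_rc_z^2$ and $n_z\ge\beta_r\sqrt{\alpha_r}$ hold. After that round,
$$
(c_z^+)^2\le\Big(c_z+\frac{2\beta_r}{\sqrt{n_z}}\Big)^2\le c_z^2+\frac{8\beta_r}{\sqrt{\alpha_r}}.\tag{15}
$$
By Lemmas 1 and 2, for $r\ge1$,
$$
\frac{v_r^2}2\le\frac{\Phi(b_r)}{\alpha_r}\le(V^\star)^2+8a_{r-1}v_{r-1}+a_rv_r.\tag{16}
$$
For $r=0$, the right side is replaced by $S\Gamma+a_0v_0\le a_0^2+a_0v_0$, which gives $v_0\le3a_0$.

If $v_{r-1}\le100(V^\star+a_{r-1})$, then (16) yields
$$
v_r\le2a_r+\sqrt{6402}\,(V^\star+a_r)\le100(V^\star+a_r).
$$
So this bound holds for all $r$. Substituting it into (16) gives
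$$
\Phi(b_r)\le\alpha_r(V^\star+Ca_r)^2 .
$$
By (15), each closing round likewise has $\Phi(b)\le\alpha(V^\star+Ca_R)^2$.

*Combining the rounds.* Assign the value $a=a_r$ to learning round $r$, and $a=a_R$ to each closing round. Let $\bar a$ be the average of $a$ with weights $\Phi(b)/\tau$. Since $\tau\ge t/2$ and $\beta_r\le\beta_R\sqrt{1+R-r}$,
$$
\bar a\le a_R+\frac4t\sum_r2^ra_r\le\frac{C\Gamma\beta_R}{\sqrt t}.
$$
Jensen's inequality gives
$$
\sum\alpha\ge\sum\frac{\Phi(b)}{(V^\star+Ca)^2}\ge\frac\tau{(V^\star+C\bar a)^2}.
$$
Every pair has $T_z(t)\ge c_z^2\sum\alpha$. Therefore
$$
V(\widehat{\mathbf d}(t))\le\sqrt{t/\tau}\,(V^\star+C\bar a)\le V^\star+\frac{17E}tV^\star+\frac{C\Gamma\beta_R}{\sqrt t}.
$$
Since $\delta_R\ge\delta/32$, this is (1). The bounds $\Gamma\le2DSA$ and $(V^\star)^2\le2DS^2A$ then give (2). ∎

## Appendix E. Proof of Theorem 2

Throughout this appendix, $S$ exceeds a large universal constant. The notation $o(1)$ refers to $S\to\infty$, uniformly in the other parameters.

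### A. Construction

Let $K=\lceil2\log_2S\rceil$ and $B=K/11$. There are two probability measures on $[-1,1]$ whose moments agree up to order $2K$ and whose first absolute moments differ by at least $1/(CK)$. This is [16, Lemma 1] combined with Bernstein's theorem on polynomial approximation of $|x|$.

Map these measures by $x\mapsto Bx^2$. This gives laws $\mu_0,\mu_1$ on $[0,B]$ with equal moments up to order $K$ and with
$$
\gamma:=\mathbb E_{\mu_1}\sqrt U-\mathbb E_{\mu_0}\sqrt U\ge\frac1{C\sqrt{\log S}}.
$$

The MDP has ordinary states $0,\dots,S-2$ and a trap $o$. Let $k=\lceil A/2\rceil$. There are three kinds of pairs.

- *Trap.* Every action at $o$ moves to $0$ with probability $2/D$, and otherwise stays.
- *Moves.* At an ordinary state $i$, action $a\in\{0,\dots,k-1\}$ moves to $ki+a$ modulo $S-1$ with probability $1/2$, and otherwise stays. If this destination is $i$ itself, it is replaced by $i+1$ modulo $S-1$.
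- *Probes.* These are the remaining $m=(S-1)\lfloor A/2\rfloor\ge SA/4$ pairs.

Put $n=\lceil128t/(mD)\rceil$, so that $S^4\le n\le Ct/(DSA)$. Each probe $z$ independently receives a uniform type in $\{0,1\}$. It then receives independent variables $U_1,\dots,U_{S-2}$ drawn from the law of that type. Set
$$
P_z(i)=U_i/n\quad(1\le i\le S-2),\qquad P_z(0)=P_z(o)=\frac{1-\sigma}2,\qquad\sigma=\sum_iU_i/n .
$$
In particular, $P_z(o)\ge1/3$.

Any ordinary state can be reached from any other in expected time at most $2\lceil\log_kS\rceil\le D/24$. Probing reaches the trap in expected time at most $3$, and leaving the trap takes expected time $D/2$. So the diameter is at most $D$. All the $c_z$ are positive.

For a probe,
$$
c_z=\sqrt{1-\sigma^2}+\sum_i\sqrt{\frac{U_i}n\Big(1-\frac{U_i}n\Big)}=1+\frac{\sum_i\sqrt{U_i}+o(1)}{\sqrt n},
$$
so $c_z^2\in[1/2,2]$.

Call a probe *typical* if $\sum_i\sqrt{U_i}$ is within $(S-2)\gamma/4$ of its mean given the type. By Chebyshev's inequality, a probe is typical with probability $1-o(1)$. For typical probes $z$ of type 1 and $z'$ of type 0,
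$$
c_z^2-c_{z'}^2\ge\Delta:=\frac S{C_3\sqrt{n\log S}},\tag{17}
$$
where $C_3$ is a universal constant and $\Delta\le1$.

### B. The Types Are Indistinguishable

Represent the transitions out of each pair by a sequence drawn in advance. We claim that the laws of the first $n$ entries for a probe, under the two types, are at total variation distance $o(1)$.

The counts of the states $1,\dots,S-2$ are a sufficient statistic. Given the $U_i$, they are within total variation $n\sigma^2\le S^2B^2/n$ of independent Poisson variables with means $U_i$. This follows from the Poisson approximation of their binomial total.

For one coordinate, expand $e^{-U}U^j/j!$ in powers of $U$ and use the equality of moments. The two Poisson mixtures are then at $\ell_1$ distance at most
$$
\sum_{l>K}\frac{(2B)^l}{l!}\le\sum_{l>K}\Big(\frac{2eB}l\Big)^l\le2^{-K}\le S^{-2}.
$$
Summing over the coordinates proves the claim.

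Write $T_z=T_z(t)$, and group the probes into $\lfloor m/2\rfloor$ fixed couples. A couple $(z,z')$ *overflows* if $\max(T_z,T_{z'})>n$. The event
$$
\mathcal F=\{\text{overflow}\}\cup\{T_z\le T_{z'}\}
$$
depends on the sequences of $z$ and $z'$ only through their first $n$ entries. So its probabilities under the types $(1,0)$ and $(0,1)$ differ by $o(1)$.

The event $\mathcal F$ and its mirror image together cover all outcomes. Hence, with probability at least $1/4-o(1)$, the types differ and one of two things happens: the couple overflows, or its type 1 probe has no more visits than its type 0 probe.

Call a couple *bad* if it overflows, or if the second alternative holds with both probes typical. Each couple is bad with probability at least $1/5$. Apply Markov's inequality to the fraction of couples that are not bad. With probability at least $1/9$, at least a tenth of the couples are bad, and so there are at least $m/30$ bad couples.

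### C. Bad Couples Force a Gap

Fix an instance, and let $h$ attain the maximum in Lemma 1 for $b=c^2$. The coefficient of $h(o)$ in $\langle c^2,\lambda(h)\rangle$ is at least $m/6-2A/D>0$. Raising $h(o)$ can violate only the constraints at $o$, so $h(o)=h(0)+D/2$.

By (5), $h$ varies by at most $D/24$ over the ordinary states. Every probe therefore has $\lambda_z(h)\ge D/6-D/24=D/8$. Consequently
$$
mD/16\le(V^\star)^2\le4DSA\le16mD.\tag{18}
$$

Next, $\langle T,\lambda(h)\rangle\le t+D-Z$, where $Z$ is the martingale that sums $h(s')-P_zh$ over the $t$ steps. Since $h\in H$,
$$
\operatorname{Var}_{P_z}(h)\le P_zh^2-h(s)^2-2h(s)(P_zh-h(s))\le P_zh^2-h(s)^2+2D .
$$
Telescoping in expectation gives $\mathbb EZ^2\le D^2+2Dt\le3Dt$. By Chebyshev's inequality, except with probability $3/400$,
$$
\langle T,\lambda(h)\rangle\le t+21\sqrt{Dt}\le2t.\tag{19}
$$

So, with probability at least $1/9-3/400>1/10$, inequality (19) holds and there are at least $m/30$ bad couples. We work on this event.

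Let $\theta=\min_zT_z/c_z^2$, so that $V(\widehat{\mathbf d}(t))^2=t/\theta$. We may assume $\theta>0$. Since $\theta(V^\star)^2\le\langle T,\lambda(h)\rangle$, (18) and (19) give $\theta\le32t/(mD)\le n/4$.

Every bad couple contains a probe with $T_z\ge\theta c_z^2+\theta\Delta$. In the case of an overflow, this is because $T_z>n\ge4\theta$. Otherwise it holds for the type 0 probe, by (17). Therefore
$$
t+21\sqrt{Dt}\ge\theta\Big((V^\star)^2+\frac m{30}\cdot\frac D8\,\Delta\Big)\ge\theta(V^\star)^2\Big(1+\frac\Delta{3840}\Big).
$$

Finally, $\Delta\ge C^{-1}S\sqrt{DSA/(t\log S)}$, so $\sqrt{D/t}=o(\Delta)$. Using (18) once more,
$$
V(\widehat{\mathbf d}(t))-V^\star\ge\frac{V^\star\Delta}C\ge\frac1C\,\frac{DS^2A}{\sqrt{t\log S}} .
$$
This holds with probability above $1/10$ when the instance is drawn at random. It therefore holds with that probability for some fixed instance. ∎
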